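# $\mathcal H_2$-optimal reduction of linear time-periodic systems: Generic existence and uniqueness, interpolation conditions, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear time-invariant system has an $\mathcal H_2$-optimal reduced model of every order. We study the same question for continuous-time linear time-periodic (LTP) systems. The optimization is over all stable reduced models with a given order and the same period, written in Floquet form with complex coefficients allowed. This problem can fail to have a solution: we construct a single-input/single-output system, with constant state matrix and finitely many Fourier modes, that has no optimal model of order one.

We show that such failures are exceptional. For any numbers of states, inputs and outputs, and any smaller order, an optimal model exists on an open dense set of stable systems in the uniform topology, and it is unique on a residual set. On that open set the optimal models are as smooth as the data, arise by periodic Petrov–Galerkin projection, and are tangential Hermite interpolants of the harmonic transfer function at their mirrored Floquet exponents. The set contains every system whose input and output maps are Hölder continuous with exponent above $1/2$ and whose first Markov parameter always has rank at least the reduced order.

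**AMS subject classification:** 93B11, 93C05, 41A50, 41A52

## 1. Introduction

We consider an LTP system with $n$ states, $m$ inputs and $p$ outputs,

$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t).\tag{1}$$

The coefficients are continuous and periodic, with entries in $\mathbb F=\mathbb R$ or $\mathbb C$. Time is scaled so that the period is $1$. The transition matrix $\Phi(t,s)$ is assumed to decay exponentially, and the impulse response is $g(t,s)=C(t)\Phi(t,s)B(s)$ for $t>s$. We write $\mathcal X$ for the set of such triples $(A,B,C)$, with the uniform norm.

Given $1\le r<n$, we look for a reduced model

$$\dot{\tilde x}(t)=Q\tilde x(t)+\tilde B(t)u(t),\qquad \tilde y(t)=\tilde C(t)\tilde x(t),\tag{2}$$

where $Q\in\mathbb C^{r\times r}$ is Hurwitz and $\tilde B,\tilde C$ are continuous, $1$-periodic and possibly complex. Let $\mathcal M_r$ be the set of $\mathbb F$-valued impulse responses of such models. By Floquet's theorem, $\mathcal M_r$ includes every stable system of the form (1) with at most $r$ states. The problem is

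$$\text{minimize }\ \|g-k\|_{\mathcal H_2}\ \text{ over }k\in\mathcal M_r.\tag{3}$$

Magruder, Gugercin and Beattie [1] minimize an upper bound for this error, using constant projections after a Floquet transformation of (1). They suggest interpolatory optimality conditions for LTP systems as a direction for research. Such conditions describe an optimal model only if one exists, and existence is the main difficulty. The set $\mathcal M_r$ is infinite-dimensional and not closed. Along a minimizing sequence a Floquet exponent can tend to $-\infty$, so that the limit erases a state at some instant and then reuses it. We call this a *reset*.

Our results are as follows.

- If $B$ and $C$ are Hölder continuous with exponent above $1/2$, an optimal limit can reset only at times when $\operatorname{rank}C(t)B(t)<r$ (Theorem 3.3).
- For all $m,p$ and $r<n$, problem (3) has a solution on an open dense subset of $\mathcal X$, and a unique solution on a residual subset (Theorem 4.3). This includes single-input/single-output (SISO) systems.
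- On that open set every solution is as smooth as the data, is a periodic projection of (1), and satisfies Hermite interpolation conditions (Theorem 4.1 and Corollary 4.2). These conditions involve no Floquet transformation of (1).
- For $r=1$, existence can fail even with $A$ constant and $B,C$ trigonometric polynomials (Theorem 5.2).

The central observation is that handing a state over gradually from one task to the next beats a reset, by a logarithmic margin. To pass from the rank condition to generic systems, we let high harmonics act as additional inputs and outputs.

## 2. Background

### 2.1 Previous work on $\mathcal H_2$ approximation and on the reduction of LTP systems

For linear time-invariant (LTI) systems, first-order conditions go back to Meier and Luenberger [2] and Wilson [3]. Their interpolatory form underlies the Iterative Rational Krylov Algorithm [4]; see also [5]. Baratchart [6] established existence and generic properties of best approximants. Theorem 4.3 is a periodic counterpart of his work, and Theorem 5.2 shows that unconditional existence does not carry over.

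For time-varying systems on a finite horizon, first-order conditions were derived by Melchior, Van Dooren and Gallivan [7] in discrete time, and by Das, Krishnaswamy and Majhi [8] in continuous time. Theorem 7 of [8] gives projection formulas, assuming a stationary model with continuous coefficients and invertible Gramians. The formulas in Theorem 4.1 are the periodic version of those. Our contribution is to prove when a global minimizer with these properties exists.

Other methods for continuous-time LTP systems use balanced truncation [9, 10] or dominant Floquet modes [11], and do not aim at $\mathcal H_2$ optimality. We know of no earlier existence, uniqueness or nonexistence theorem for (3).

We borrow several tools. These are time-varying Hankel ranks [12], lifting over one period [13], weak closedness of rank constraints [14], and Asplund's convex function associated with a distance [15]. The idea of treating Fourier modes as separate channels comes from [1].

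### 2.2 The periodic $\mathcal H_2$ space

A *kernel* is a measurable function $k(t,s)\in\mathbb F^{p\times m}$ that vanishes for $t\le s$. The Hilbert space $\mathcal H_2$ consists of the kernels with $k(t+1,s+1)=k(t,s)$ and finite norm for

$$\langle k,l\rangle=\int_0^1\!\int_{-\infty}^t\operatorname{tr}\big(k(t,s)^*l(t,s)\big)\,ds\,dt .$$

Any fundamental domain of the shift $(t,s)\mapsto(t+1,s+1)$ gives the same integral. A subscript, as in $\|k\|_E$, denotes the ordinary $L^2$ norm or inner product on the set $E$.

The *rows at time $t$* of a kernel are the $p$ rows of $k(t,\cdot)$, viewed as functions of $s$. Its *columns at time $s$* are the $m$ columns of $k(\cdot,s)$. Statements about rows and columns are meant for almost every time. We write $\mathrm{Lip}(\alpha)$ for the Hölder class with exponent $\alpha\le1$.

### 2.3 Hankel ranks and resets

Let $H_\tau(k)$ be the restriction of $k$ to $t>\tau>s$. Its rank $\rho_k(\tau)$ is the supremum of the sizes of nonsingular matrices

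$$\Big[\iint f_a(t)^*k(t,s)w_b(s)^*\,ds\,dt\Big]_{a,b},\tag{4}$$

where $f_a,w_b$ are square integrable with compact support in $(\tau,\infty)$ and $(-\infty,\tau)$, respectively. Put

$$\mathcal K_r=\{k\in\mathcal H_2:\rho_k(\tau)\le r\text{ for all }\tau\}\supset\mathcal M_r .$$

A time $\tau$ is a *reset* of $k\in\mathcal K_r$ if $\rho_k(\tau)<r$.

For $k\in\mathcal K_r$, let $\mathcal W_\tau\subset L^2(-\infty,\tau)$ and $\mathcal V_\tau\subset L^2(\tau,\infty)$ be the row and column spaces of $H_\tau(k)$. Both have dimension $\rho_k(\tau)$, and

$$\mathcal W_\tau|_{(-\infty,\sigma)}\subset\mathcal W_\sigma,\qquad \mathcal V_\sigma|_{(\tau,\infty)}\subset\mathcal V_\tau\qquad(\sigma<\tau).\tag{5}$$

**Lemma 2.1.**

(a) *If $k_j\to k$ weakly in $\mathcal H_2$ and $\tau_j\to\tau$, then $\rho_k(\tau)\le\liminf\rho_{k_j}(\tau_j)$. In particular, $g$ has a best approximation from $\mathcal K_r$.*

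(b) *If $k\in\mathcal K_r$, then every $H_\tau(k)$ is square integrable.*

(c) *If $k\in\mathcal K_r$ has no reset, then $k(t,s)=f(t)w(s)$ for $t>s$, where the columns of $f$ and the rows of $w$ restrict to bases of every $\mathcal V_\tau$ and $\mathcal W_\tau$. Moreover $f(t)=\tilde C(t)e^{Qt}$ and $w(s)=e^{-Qs}\tilde B(s)$, with $Q$ Hurwitz and $\tilde B,\tilde C$ periodic and locally square integrable.*

*Proof.* (a) The entries of (4) are weakly continuous in $k$, and the test functions remain admissible for $\tau_j$ near $\tau$. Thus $\mathcal K_r$ is weakly sequentially closed, and a weak limit of a minimizing sequence is a minimizer.

(b) By (5) and periodicity, the shift $Sv=v(\cdot+1)|_{(\tau,\infty)}$ maps the finite-dimensional space $\mathcal V_\tau$ into itself. Since $S^jv\to0$ for each $v$, its spectral radius is less than one. The columns of $H_\tau(k)$ at time $s-j$ are the images under $S^j$ of those at time $s$. Integrate over $s\in(\tau-1,\tau)$ and sum over $j\ge0$.

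(c) For each $\tau$ there is $\delta>0$ such that $k$ has rank $r$ on $\{t>\tau+\delta,\ s<\tau-\delta\}$. Hence restriction $\mathcal V_\sigma\to\mathcal V_{\sigma'}$ is bijective for $\sigma<\sigma'$ near $\tau$, and by compactness for all $\sigma<\sigma'$. A basis of $\mathcal V_0$ therefore extends to a function $f$ on $\mathbb R$ that restricts to a basis of every $\mathcal V_\tau$. Expanding the columns of $k$ in this basis gives $k=fw$, and the rows of $w$ then restrict to a basis of $\mathcal W_\tau$.

Periodicity gives $f(t+1)=f(t)M$ and $w(s+1)=M^{-1}w(s)$, where $M$ is invertible and represents $S$. Choose $Q$ with $e^Q=M$. ∎

For $\mathbb F=\mathbb R$ the matrix $M$ is real but need not have a real logarithm. This is why (2) allows complex coefficients. Since $M^2$ has a real logarithm, the model in (c) also has a real realization of period $2$.

## 3. An $\mathcal H_2$ Analysis of Resets

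In this section $k$ is a local minimizer of $\|g-k\|$ on $\mathcal K_r$, and $\eta=g-k$. The spaces $\mathcal W_\tau,\mathcal V_\tau$ are those of $k$.

### 3.1 Variations of a local minimizer

**Lemma 3.1.** *For almost every $t$, the rows of $k$ at time $t$ are the orthogonal projections of those of $g$ onto $\mathcal W_t$. The same holds for the columns at time $s$ and $\mathcal V_s$.*

*Proof.* At a Lebesgue point of $t\mapsto k(t,\cdot)\in L^2(\mathbb R)$, the value $k(t,\cdot)$ is the limit of its averages over $(t,t+h)$. Restricted to $(-\infty,t)$, these averages have rows in $\mathcal W_t$, so $k(t,\cdot)$ does too.

Let $k'$ be obtained by projecting the rows of $g$ at time $t$ onto $\mathcal W_t$. It is measurable, because $t\mapsto H_t(k)$ is continuous in $L^2(\mathbb R^2)$. By (5), every element of $\mathcal H_2$ whose rows at time $t$ lie in $\mathcal W_t$ belongs to $\mathcal K_r$. So the segment from $k$ to $k'$ lies in $\mathcal K_r$. The distance to $g$ decreases strictly along it unless $k=k'$. Columns are treated in the same way. ∎

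We next modify $k$ near one instant, which we take to be $0$. Define

$$\Lambda_\delta=\{t>s,\ t>-\delta,\ s<\delta\},\quad D_\delta=\{-\delta<s<t<\delta\},\quad Z_\delta=\{t>\delta,\ s<-\delta\}.$$

For $0<\delta<1/2$, call $\Delta\in L^2(\Lambda_\delta)$, extended by zero, *$\delta$-admissible* if:

- its rows, restricted to $(-\infty,-\delta)$, lie in $\mathcal W_{-\delta}$;
- its columns, restricted to $(\delta,\infty)$, lie in $\mathcal V_\delta$;
- $H_\tau(k+\Delta)$ has rank at most $r$ for $|\tau|\le\delta$.

Such a change has to be repeated in every period, and the repetitions interact. The next lemma shows that this interaction matters only on $Z_\delta$.

**Lemma 3.2.** *There is $L\ge0$ with the following property. For each $\varepsilon>0$, if $\Delta$ is $\delta$-admissible and $\delta$ and $\|\Delta\|_{\Lambda_\delta}$ are small enough, then*

$$2\operatorname{Re}\langle\eta,\Delta\rangle_{\Lambda_\delta}\le(1+\varepsilon)\|\Delta\|_{\Lambda_\delta}^2+L\|\Delta\|_{Z_\delta}^2 .$$

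*Proof.* Let $J=(-\frac12,\frac12)$. Let $\mathcal D\subset L^2(\Lambda_{1/2})$ be the closed subspace defined by the row and column conditions with $\delta=\frac12$. By (5), a $\delta$-admissible $\Delta$ lies in $\mathcal D$, and $H_\tau(k+\Delta)$ has rank at most $r$ for all $|\tau|\le\frac12$.

Factor $H_{1/2}(k)=f(t)w(s)$ with $\rho_k(\frac12)$ terms. For $\Delta\in\mathcal D$, the kernel $k+\Delta$ on $\Lambda_{1/2}$ has the block form

$$\begin{array}{c|cc}&s\in J&s<-\frac12\\\hline t\in J&K(t,s)&c(t)w(s+1)\\ t>\frac12&f(t)b(s)&f(t)Mw(s+1)\end{array}$$

where $(K,c,b,M)$ is a continuous affine function of $\Delta$. Define a periodic kernel by

$$k^\Delta(t,s)=K(t,s),\qquad k^\Delta(t+j,s)=c(t)M^{j-1}b(s)\qquad(t,s\in J,\ j\ge1).$$

For $|\tau|\le\frac12$, the block $H_\tau(k^\Delta)$ factors through $\left[\begin{smallmatrix}K&c\\ b&M\end{smallmatrix}\right]$ restricted to $t>\tau>s$. That array has the same rank as $H_\tau(k+\Delta)$.

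At $\Delta=0$, periodicity gives $f(t+j)=c(t)M^{j-1}$ and $w(s-j)=M^jb(s)$ for $t,s\in J$. Also $M$ represents the shift $S$ of Lemma 2.1, so its spectral radius is less than one. Consequently $k^0=k$, the map $\Delta\mapsto k^\Delta\in\mathcal H_2$ is analytic near $0$, and $k^\Delta\in\mathcal K_r$ for small admissible $\Delta$. By the product rule, its derivative at $0$ is $\sum_{j\in\mathbb Z}\Delta(\cdot+j,\cdot+j)$. Therefore

$$\|g-k^\Delta\|^2-\|\eta\|^2=-2\operatorname{Re}\langle\eta,\Delta\rangle_{\Lambda_{1/2}}+\|\Delta\|_{\Lambda_{1/2}}^2+q(\Delta)+O(\|\Delta\|^3_{\Lambda_{1/2}})\tag{6}$$

for a bounded real quadratic form $q$ on $\mathcal D$.

The form $q$ is compact. Indeed, the terms quadratic in the increment of $K$, of $c$ or of $b$ are exactly those already in $\|\Delta\|^2_{\Lambda_{1/2}}$, and $K$ enters no mixed term. Each remaining term either contains the finite-dimensional increment of $M$, or pairs the increments of $c$ and $b$ through a square integrable kernel on $J\times J$.

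Write $q(\Delta)=\operatorname{Re}\langle T\Delta,\Delta\rangle_{\Lambda_{1/2}}$ with $T$ real-linear, symmetric and compact. Split $\Delta=\Delta'+\Delta''$, where $\Delta''=\Delta\mathbf 1_{Z_\delta}$. Both parts lie in $\mathcal D$. The first is supported where $|t|\le\delta$ or $|s|\le\delta$, and this set shrinks to a null set. By compactness, the norm of $T$ on such functions tends to zero with $\delta$. Hence

$$q(\Delta)\le\|T\|\,\|\Delta\|_{Z_\delta}^2+o(1)\|\Delta\|^2_{\Lambda_\delta}.$$

The left side of (6) is nonnegative for small admissible $\Delta$, so we may take $L=\|T\|$. ∎

### 3.2 A lower bound for the Hankel rank

**Theorem 3.3.** *Let $B,C\in\mathrm{Lip}(\alpha)$ with $\alpha>\frac12$. Every local minimizer $k$ of $\|g-k\|$ on $\mathcal K_r$ satisfies*

$$\rho_k(\tau)\ge\min\{r,\ \operatorname{rank}C(\tau)B(\tau)\}\qquad\text{for all }\tau .$$

*Proof.* Take $\tau=0$ and suppose that $\rho=\rho_k(0)<r$. Put $d=r-\rho$. We must show that $\operatorname{rank}C(0)B(0)\le\rho$.

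The energy of the states that do not pass through time $0$ is measured by

$$F(\delta)=\int_{-\delta}^0\operatorname{dist}^2\!\big(k(t,\cdot),\mathcal W_0|_{(-\infty,t)}\big)dt+\int_0^\delta\operatorname{dist}^2\!\big(k(\cdot,s),\mathcal V_0|_{(s,\infty)}\big)ds,$$

where squared distances are summed over rows or columns. The integrands are bounded, by Lemma 3.1. So $F$ is Lipschitz and $F(\delta)=O(\delta)$. We will improve this to $F(\delta)=O(\delta^{1+2\alpha})$.

*Step 1: separating the states that pass through.* Factor $H_0(k)=f(t)w(s)$ with $\rho$ terms. For small $\delta$, the columns of $f$ are independent on $(\delta,\infty)$ and the rows of $w$ are independent on $(-\infty,-\delta)$.

Extend $f$ to $t\in(-\delta,0)$ so that the rows of $k(t,\cdot)-f(t)w$ are orthogonal to those of $w$ on $(-\infty,-\delta)$. Extend $w$ to $s\in(0,\delta)$ so that the columns of $k(\cdot,s)-fw(s)$ are orthogonal to those of $f$ on $(\delta,\infty)$. On $\Lambda_\delta$, set $k_0=fw$ and $k_1=k-k_0$.

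Then $k_1=0$ for $t>0>s$. Its rows at times $t<0$ lie in $\mathcal W_t$, and its columns at times $s>0$ lie in $\mathcal V_s$. Lemma 3.1 gives

$$\langle\eta,k_1\rangle_{\Lambda_\delta}=0.\tag{7}$$

Let $x$ be a row of $k_1$ at a time $t<0$, and let $y$ be its projection onto $\mathcal W_0|_{(-\infty,t)}$. Since $x\perp y$ on $(-\infty,-\delta)$ and $\mathcal W_0$ is finite-dimensional,

$$\|y\|^2=|\langle x,y\rangle_{(-\delta,t)}|\le o(1)\|x\|\,\|y\|$$

uniformly as $\delta\to0$. The same argument applies to columns, so

$$\|k_1\|^2_{\Lambda_\delta}\le(1+o(1))F(\delta).\tag{8}$$

*Step 2: reassigning the other $d$ states.* Define

$$\mathcal W'=\mathcal W_{-\delta}\ominus\mathcal W_0|_{(-\infty,-\delta)},\qquad \mathcal V'=\mathcal V_\delta\ominus\mathcal V_0|_{(\delta,\infty)}.$$

Both have dimension at most $d$. Let $z$ be a kernel on $\Lambda_\delta$ that is a sum of $d$ products of a column function of $t$ and a row function of $s$. Suppose that its rows on $(-\infty,-\delta)$ lie in $\mathcal W'$, that its columns on $(\delta,\infty)$ lie in $\mathcal V'$, and that $\|z\|_{\Lambda_\delta}^2=O(\delta)$.

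Then $\Delta=z-k_1$ is $\delta$-admissible, because $k+\Delta=k_0+z$ on $\Lambda_\delta$. By (7),

$$\langle g-k_0,z\rangle_{\Lambda_\delta}=\langle\eta,\Delta\rangle_{\Lambda_\delta}+\langle k_1,z\rangle_{\Lambda_\delta}.$$

Lemma 3.2 and (8) now show that, for every $\varepsilon>0$ and all small $\delta$,

$$2\operatorname{Re}\langle g-k_0,z\rangle_{\Lambda_\delta}\le(1+\varepsilon)\big(\|z\|^2_{\Lambda_\delta}+L\|z\|_{Z_\delta}^2+F(\delta)\big).\tag{9}$$

*Step 3: a gradual handover.* Choose orthonormal bases $w_i$ of $\mathcal W'$ and $f_i$ of $\mathcal V'$, padded with zeros to length $d$. For $|t|,|s|\le\delta$ put

$$\gamma_i(t)=\int_{-\infty}^{-\delta}g(t,s)w_i(s)^*ds,\qquad\beta_i(s)=\int_\delta^\infty f_i(t)^*g(t,s)\,dt .$$

By the Hölder hypothesis, these functions differ from $\gamma_i:=\gamma_i(-\delta)$ and $\beta_i:=\beta_i(\delta)$ by $O(\delta^\alpha)$. By Lemma 3.1, for almost every $\delta$,

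$$F'(\delta)=\Gamma_-+\Gamma_+,\qquad\Gamma_-=\sum_i|\gamma_i|^2,\quad\Gamma_+=\sum_i|\beta_i|^2 .$$

Fix $u\ge0$ and set

$$\omega(t)=1+\frac{u(t+\delta)}{2\delta},\qquad\kappa_i=\frac{\sqrt{2\delta u}\,|\beta_i|}{1+u+L}.$$

With independent uniform random signs $\sigma_i$, let $z=\sum_ic_i(t)b_i(s)$, where

$$c_i(t)=\begin{cases}\gamma_i/\omega(t),&|t|<\delta,\\ \sigma_i\kappa_if_i(t),&t>\delta,\end{cases}\qquad b_i(s)=\begin{cases}w_i(s),&s<-\delta,\\ \sigma_i\sqrt{u/(2\delta)}\;\beta_i/|\beta_i|,&|s|<\delta.\end{cases}$$

Here $\beta_i/|\beta_i|$ means $0$ if $\beta_i=0$. Define

$$a_-=\frac{\log(1+u)}u,\qquad a_+=\frac u{1+u+L},\qquad v=2\delta(a_-\Gamma_-+a_+\Gamma_+),$$

with $a_-=1$ when $u=0$. We average (9) over the signs.

On the right side, distinct terms of $z$ are orthogonal on $\{s<-\delta\}$, on $\{t>\delta\}$ and on $Z_\delta$. They are orthogonal in expectation on $D_\delta$. Since $\|b_i\|^2_{(-\infty,t)}\le\omega(t)$ for $|t|\le\delta$,

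$$\mathbb E\big[\|z\|_{\Lambda_\delta}^2+L\|z\|^2_{Z_\delta}\big]\le\Gamma_-\int_{-\delta}^\delta\frac{dt}{\omega(t)}+(1+u+L)\sum_i\kappa_i^2=v .$$

On the left side, $z$ has mean zero on $D_\delta$ and on $Z_\delta$. On the two remaining strips it is orthogonal to $k_0$, by the choice of $\mathcal W'$ and $\mathcal V'$. Thus

$$\mathbb E\langle g-k_0,z\rangle_{\Lambda_\delta}=\sum_i\int_{-\delta}^\delta\frac{\gamma_i(t)^*\gamma_i}{\omega(t)}\,dt+a_+\sum_i\int_{-\delta}^\delta\beta_i\beta_i(s)^*ds=v+O(\delta^{\alpha+1/2}v^{1/2}).$$

Twice the error term is at most $\varepsilon v+O(\delta^{1+2\alpha})$. For $\varepsilon\le\frac18$, inequality (9) therefore yields

$$2\delta(a_-\Gamma_-+a_+\Gamma_+)\le(1+4\varepsilon)F(\delta)+O(\delta^{1+2\alpha}).\tag{10}$$

Now fix $u$ so large that $a_+>a_-$ and

$$a_-+a_+-1=\frac{\log(1+u)}u-\frac{1+L}{1+u+L}>0 .$$

The logarithm makes this possible whatever the value of $L$. Add (10) for this $u$ to $a_+-a_-$ times (10) for $u=0$. The result is

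$$\delta F'(\delta)\le\nu F(\delta)+O(\delta^{1+2\alpha}),\qquad\nu=(1+4\varepsilon)\frac{1+a_+-a_-}{2a_+},$$

for almost every small $\delta$. We choose $\varepsilon$ so that $\nu<1$. Then $(\delta^{-\nu}F)'\le O(\delta^{2\alpha-\nu})$, and $\delta^{-\nu}F(\delta)\to0$ because $F(\delta)=O(\delta)$. Integration gives

$$F(\delta)=O(\delta^{1+2\alpha})=o(\delta^2).$$

*Step 4: the first Markov parameter.* Let $z$ be the leading term in the singular value decomposition of $g-k_0$ on the square $0<t<\delta$, $-\delta<s<0$, extended by zero. There $g-k_0=\eta$, so $\|z\|^2_{\Lambda_\delta}=O(\delta)$ by Lemma 3.1. Thus (9) applies, and gives $\|z\|^2_{\Lambda_\delta}=O(F(\delta))=o(\delta^2)$.

Since $k_0$ has rank at most $\rho$, the $(\rho+1)$st singular value of $g$ on the square is $o(\delta)$. But $g=C(0)B(0)+o(1)$ uniformly there, and this constant kernel has singular values $\delta$ times those of the matrix $C(0)B(0)$. Hence $\operatorname{rank}C(0)B(0)\le\rho$. ∎

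## 4. $\mathcal H_2$-Optimal Reduced Models for LTP Systems

### 4.1 Regularity and interpolatory optimality conditions

Given (1) and (2), let $X,Y$ (of size $n\times r$) and $P,R$ (of size $r\times r$) be the unique periodic solutions of

$$\begin{aligned}\dot X&=AX+XQ^*+B\tilde B^*,&\dot P&=QP+PQ^*+\tilde B\tilde B^*,\\-\dot Y&=A^*Y+YQ+C^*\tilde C,&-\dot R&=Q^*R+RQ+\tilde C^*\tilde C.\end{aligned}\tag{11}$$

**Theorem 4.1.** *Let $(A,B,C)\in\mathcal X$, and let $k$ be a local minimizer on $\mathcal K_r$ without resets. Then $k\in\mathcal M_r$. It has a realization (2) in which $P(t)$ and $R(t)$ are positive definite and*

$$CX=\tilde CP,\qquad Y^*B=R\tilde B,\qquad Y^*X=RP\tag{12}$$

*at all times. With $V=XP^{-1}$ and $W=YR^{-1}$,*

$$W^*V=I,\qquad Q=W^*(AV-\dot V),\qquad\tilde B=W^*B,\qquad\tilde C=CV.\tag{13}$$

*If $A,B,C$ are of class $C^j$, or real analytic, then so are $\tilde B$ and $\tilde C$.*

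*Proof.* Take $f,w,Q,\tilde B,\tilde C$ from Lemma 2.1(c). The solutions of (11) are absolutely continuous, and

$$X(t)=\int_{-\infty}^t\Phi(t,s)B(s)\tilde B(s)^*e^{Q^*(t-s)}ds,\qquad Y(s)=\int_s^\infty\Phi(t,s)^*C(t)^*\tilde C(t)e^{Q(t-s)}dt .$$

The matrices $P$ and $R$ are given by the same formulas with (2) in place of (1). They are congruent to the Gram matrices of $w$ and $f$ on half-lines, hence positive definite.

With $\eta=g-k$, we claim that

$$\int_{-\infty}^t\eta(t,s)w(s)^*ds=0,\quad\int_s^\infty f(t)^*\eta(t,s)\,dt=0,\quad\iint_{t>\tau>s}f^*\eta\,w^*=0\tag{14}$$

for almost all $t,s$ and all $\tau$. The first two identities are Lemma 3.1. For the third, translate $\tau$ to $0$. By (5), the kernel $f(t)\Theta w(s)\mathbf 1_{t>0>s}$ is $\delta$-admissible for every $\Theta\in\mathbb F^{r\times r}$. Applying Lemma 3.2 to its small multiples shows that it is orthogonal to $\eta$.

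Substituting $\eta=g-k$ turns (14) into (12). Thus $\tilde C=CXP^{-1}$ and $\tilde B=R^{-1}Y^*B$ have continuous versions, and $k\in\mathcal M_r$. Inserting these expressions in (11) gives a closed differential system for $(X,Y,P,R)$. Its right side is real analytic in these unknowns and in $A,B,C$, which proves the regularity statement.

Finally, (12) gives $W^*V=I$, and (11) gives

$$\dot V=AV-VQ+(B-V\tilde B)\tilde B^*P^{-1}.$$

Multiplying on the left by $W^*$ removes the last term and completes (13). ∎

The harmonic transfer function [16] of (1) acts on periodic, locally square integrable functions by

$$(\mathbf G(\sigma)u)(t)=\int_{-\infty}^te^{-\sigma(t-s)}g(t,s)u(s)\,ds,\qquad\operatorname{Re}\sigma>0 .$$

In the Fourier basis its $(j,l)$ entry is $\hat g_{j-l}(\sigma+2\pi il)$, where the $\hat g_j$ are the subsystem transfer functions used in [1]. Let $\tilde{\mathbf G}$ be the harmonic transfer function of (2).

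**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $Qx=\lambda x$ and $\ell^*Q=\lambda\ell^*$. Put $u=\tilde B^*\ell$, $y=\tilde Cx$ and $\sigma=-\bar\lambda$. Then*

$$\mathbf G(\sigma)u=\tilde{\mathbf G}(\sigma)u,\qquad\mathbf G(\sigma)^*y=\tilde{\mathbf G}(\sigma)^*y,\qquad\langle y,\mathbf G'(\sigma)u\rangle_{(0,1)}=\langle y,\tilde{\mathbf G}'(\sigma)u\rangle_{(0,1)} .$$

*Proof.* We have $\ell^*w(s)=e^{-\lambda s}u(s)^*$ and $f(t)x=e^{\lambda t}y(t)$. The first two conditions therefore follow from the first two identities in (14). The third identity gives

$$\iint_{t>\tau>s}e^{-\sigma(t-s)}y(t)^*\eta(t,s)u(s)\,ds\,dt=0 .$$

Integrate over $\tau\in(0,1)$. By periodicity, this gives the integral over a fundamental domain with the extra factor $t-s$. That integral is $-\langle y,(\mathbf G'(\sigma)-\tilde{\mathbf G}'(\sigma))u\rangle_{(0,1)}$. ∎

### 4.2 Generic existence and uniqueness

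Let $\mathcal U_r\subset\mathcal X$ be the set of systems for which no best approximation from $\mathcal K_r$ has a reset. We use Mazur's theorem [17, Theorem 1.20]: a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ subset.

**Theorem 4.3.** *Let $m,p\ge1$ and $1\le r<n$, over $\mathbb R$ or $\mathbb C$.*

(a) *On $\mathcal U_r$, problem (3) has a solution, and Theorem 4.1 and Corollary 4.2 apply to every solution.*

(b) *$\mathcal U_r$ contains every system in $\mathcal X$ with $B,C\in\mathrm{Lip}(\alpha)$, $\alpha>\frac12$, and $\operatorname{rank}C(t)B(t)\ge r$ for all $t$.*

(c) *$\mathcal U_r$ is open and dense in $\mathcal X$. Each $(A,B,C)\in\mathcal X$ is a uniform limit of systems in $\mathcal U_r$ with the same $A$ and with trigonometric polynomial input and output maps.*

(d) *On a residual subset of $\mathcal X$, problem (3) has exactly one solution $k$, and every minimizing sequence converges to $k$ in $\mathcal H_2$.*

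*Proof.* (a) A best approximation from $\mathcal K_r$ exists by Lemma 2.1(a), and lies in $\mathcal M_r$ by Theorem 4.1. Since $\mathcal M_r\subset\mathcal K_r$, the two problems have the same solutions.

(b) This is Theorem 3.3.

(c) Suppose that systems outside $\mathcal U_r$ converge in $\mathcal X$, so that $g_j\to g$ in $\mathcal H_2$. Choose best approximations $k_j$ with resets $\tau_j\in[0,1]$. Along a subsequence, $k_j\to k$ weakly and $\tau_j\to\tau$. Then $k$ is a best approximation to $g$, with a reset at $\tau$ by Lemma 2.1(a). So $\mathcal U_r$ is open.

For density we may assume that $B,C$ are trigonometric polynomials. Fix $\varepsilon>0$, and let $\breve g$ be the impulse response of the enlarged system

$$\Big(A,\ \begin{bmatrix}B&\varepsilon I_n\end{bmatrix},\ \begin{bmatrix}C\\\varepsilon I_n\end{bmatrix}\Big).$$

Its first Markov parameter has rank $n$. By Theorem 3.3, its best approximations have no resets.

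We now carry the extra channels on high harmonics. Let $\phi_N(t)=\sqrt2\,(\cos2\pi jNt)_{j=1}^n\in\mathbb R^n$. With $\mathbf e_1$ the first unit vector of the appropriate size, put

$$\mu_N=\begin{bmatrix}I_m\\\phi_N\mathbf e_1^T\end{bmatrix},\qquad\nu_N=\begin{bmatrix}I_p\\\phi_N\mathbf e_1^T\end{bmatrix},\qquad(U_N\Psi)(t,s)=\nu_N(t)^T\Psi(t,s)\mu_N(s).$$

Then $U_N\breve g$ is the impulse response of

$$\big(A,\ B+\varepsilon\phi_N\mathbf e_1^T,\ C+\varepsilon\mathbf e_1\phi_N^T\big).\tag{15}$$

This system is within $O(\varepsilon)$ of $(A,B,C)$, uniformly in $N$. We claim that it lies in $\mathcal U_r$ for all large $N$.

The operators $U_N$ are uniformly bounded, and neither $U_N$ nor $U_N^*$ increases Hankel ranks. Both $\mu_N\mu_N^T$ and $\nu_N\nu_N^T$ equal the identity plus a fixed mean-zero trigonometric polynomial in $Nt$. The Riemann–Lebesgue lemma gives

$$\langle U_N\Psi,U_N\Psi'\rangle\to\langle\Psi,\Psi'\rangle\qquad\text{for all }\Psi,\Psi'.\tag{16}$$

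Suppose that, for infinitely many $N$, the kernel $U_N\breve g$ has a best approximation $k_N$ with a reset. Along a subsequence, $U_N^*k_N$ converges weakly to a kernel $K$ of the enlarged size. By Lemma 2.1(a), $K\in\mathcal K_r$ and $K$ has a reset. By (16),

$$\|K\|^2=\lim\operatorname{Re}\langle U_NK,k_N\rangle\le\|K\|\liminf\|k_N\| .$$

So for every $\Psi\in\mathcal K_r$ of the enlarged size, optimality of $k_N$ gives

$$\begin{aligned}2\operatorname{Re}\langle\breve g,K\rangle-\|K\|^2&\ge\limsup\big(2\operatorname{Re}\langle U_N\breve g,k_N\rangle-\|k_N\|^2\big)\\&\ge\lim\big(2\operatorname{Re}\langle U_N\breve g,U_N\Psi\rangle-\|U_N\Psi\|^2\big)=2\operatorname{Re}\langle\breve g,\Psi\rangle-\|\Psi\|^2 .\end{aligned}$$

Thus $K$ is a best approximation to $\breve g$ with a reset. This contradiction proves the claim.

(d) For $\theta\in\mathcal X$ with impulse response $g_\theta$, put

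$$\varphi(\theta)=\max_{k\in\mathcal K_r}\big(2\operatorname{Re}\langle g_\theta,k\rangle-\|k\|^2\big).$$

On a small ball in $\mathcal X$, the maximizers are uniformly bounded and $\Phi$ decays at a uniform exponential rate. By variation of constants, the second derivative of $g_\theta$ in a direction $\theta'$ has $\mathcal H_2$ norm $O(\|\theta'\|^2_{L^2(0,1)})$ there. For a large constant $L_1$, the function $\varphi(\theta)+L_1\|\theta\|^2_{L^2(0,1)}$ is therefore a continuous supremum of convex functions on the ball.

Cover $\mathcal X$ by countably many such balls. By Mazur's theorem and (c), the points of $\mathcal U_r$ at which $\varphi$ is Gâteaux differentiable form a residual set. Fix such a point.

For each solution $k$ of (3), the smooth function $2\operatorname{Re}\langle g_\theta,k\rangle-\|k\|^2$ touches $\varphi$ from below at this point. All solutions therefore give the same derivative. In a direction $A_1$ of the state matrix, this derivative is

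$$2\operatorname{Re}\int_0^1\operatorname{tr}\big(A_1(\tau)^*\,Y(\tau)X(\tau)^*\big)d\tau,$$

where

$$Y(\tau)X(\tau)^*=\iint_{t>\tau>s}\Phi(t,\tau)^*C(t)^*k(t,s)B(s)^*\Phi(\tau,s)^*\,ds\,dt .$$

This matrix is $\mathbb F$-valued, so it is the same for all solutions.

Its adjoint $VPRW^*$ has range $\operatorname{ran}V$ and kernel $\ker W^*$. Hence the projection $\Pi=VW^*$ is also the same for all solutions. By (13), the vector $\hat x=V\tilde x$ satisfies

$$\dot{\hat x}=(\dot\Pi+\Pi A)\hat x+\Pi Bu,\qquad\tilde y=C\hat x .$$

So $\Pi$ determines $k$, and the solution is unique.

Every weak limit point of a minimizing sequence $k_j$ is a best approximation from $\mathcal K_r$, and thus equals $k$. Since $\|g-k_j\|\to\|g-k\|$, the convergence is strong. ∎

For Hölder data as in (b), existence thus holds at every order when the full state is forced and observed. It holds at order one for SISO systems with $C(t)B(t)\ne0$ for all $t$. In general it is restored by the explicit small perturbation (15).

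## 5. A System without an Optimal Reduced Model

We construct a system whose memory shrinks in proportion to $|t|$ near $t=0$. A best model of order one must forget at the same rate on every scale, which forces a reset.

In this section $m=p=1$. The number $\varepsilon>0$ is a small absolute constant, and $\lesssim$ denotes inequality up to an absolute factor that does not depend on $\varepsilon$.

### 5.1 A homogeneous polynomial concentrated near the diagonal

Fix $K\ge\varepsilon^{-2}+2$. Write $\zeta=\max(|t|,|s|)$ and $x=\min(|t|,|s|)/\zeta$. For an even integer $N$ and $t>s$, define

$$k_*(t,s)=\begin{cases}\zeta^Nx^{KN},&ts>0,\\0,&ts<0,\end{cases}\qquad E(\delta)^2=\|k_*\|^2_{D_\delta}=\frac{2\delta^{2N+2}}{(2N+2)(2KN+1)} .$$

On each of the regions $s<t<0$ and $0<s<t$, the kernel $k_*$ is a function of $t$ times a function of $s$.

**Lemma 5.1.** *For all large even $N$ there is a real symmetric homogeneous polynomial $h(t,s)$ of degree $N$ with $\|h-k_*\|_{D_\delta}\le\varepsilon E(\delta)$ for all $\delta>0$.*

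*Proof.* By homogeneity take $\delta=1$. The triangle $D_1$ consists of four sectors, each with area element $\zeta\,d\zeta\,dx$. For $\theta\in(0,1)$ and $j=\lfloor\theta N\rfloor$, let

$$h_\theta=\tfrac12(t+s)\big(t^js^{N-1-j}+s^jt^{N-1-j}\big)=\zeta^N\,\tfrac12(1+y)\big(y^j+y^{N-1-j}\big),$$

where $y=x\operatorname{sign}(ts)$. Substitute $x=e^{-u/N}$, so that $N\,|dx|=e^{-u/N}du$. As $N\to\infty$, the function $\zeta^{-N}h_\theta$ converges in $L^2(0,\infty)$. The limit is $e^{-\theta u}+e^{-(1-\theta)u}$ where $ts>0$, and $0$ where $ts<0$. On the same sectors, $\zeta^{-N}k_*$ equals $e^{-Ku}$ and $0$.

It remains to show that the functions $e^{-\theta u}+e^{-(1-\theta)u}$ span a dense subspace of $L^2(0,\infty)$. If $\phi$ is orthogonal to all of them, then $\int_0^\infty\phi(u)e^{-u/2}\cosh(\xi u)\,du$ vanishes for real $|\xi|<\frac12$. By analyticity it vanishes for imaginary $\xi$. So the cosine transform of $\phi(u)e^{-u/2}$ is zero, and $\phi=0$. ∎

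Let $q=2^{-1/(N+1)}$, so that $E(q\delta)=E(\delta)/2$. Divide $D_\delta$ into $D_{q\delta}$, the two triangles

$$D^-=\{-\delta<s<t<-q\delta\},\qquad D^+=\{q\delta<s<t<\delta\},$$

and the remainder $\Sigma$. Direct integration gives

$$\|k_*\|_\Sigma^2\le\frac{2N+2}{2KN-2N-1}E(q\delta)^2\le\varepsilon^2E(\delta)^2,\qquad\text{hence}\qquad\|k_*\|_{D^\pm}\ge\tfrac12E(\delta).\tag{17}$$

### 5.2 Nonexistence

**Theorem 5.2.** *There is a real SISO system (1), with $A$ a constant negative multiple of the identity and $B,C$ trigonometric polynomials, for which (3) has no solution when $r=1$. This holds for both $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$.*

*Proof. The system.* Fix $N$ and $h$ from Lemma 5.1. For a real trigonometric polynomial $\chi$, set

$$g(t,s)=\varepsilon^{\,t-s}\psi(t,s),\qquad\psi(t,s)=\chi(t)\chi(s)\,h\Big(\frac{\sin2\pi t}{2\pi},\frac{\sin2\pi s}{2\pi}\Big).$$

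Expanding $h$ in monomials gives a realization of the stated form with $A=(\log\varepsilon)I_{N+1}$.

By homogeneity and symmetry of $h$, we can choose $\delta_0<\frac14$, with $\varepsilon^{-2\delta_0}\le2$, so small that

$$\|g-k_*\|_{D_\delta}\lesssim\varepsilon E(\delta),\qquad\|\psi\|_{(-\delta,\delta)^2}\lesssim E(\delta)\qquad(0<\delta\le\delta_0)\tag{18}$$

whenever $|\chi-1|\le\varepsilon$ on $[-\delta_0,\delta_0]$. Choose such a $\chi$, with $L^2(\delta_0,1-\delta_0)$ norm so small that $\psi$ has norm at most $\varepsilon E(\delta_0)$ on $(-\frac12,\frac12)^2\setminus(-\delta_0,\delta_0)^2$.

The fundamental domain $\{\delta-1<s<\delta,\ t>s\}$ splits into $D_\delta$, the triangle $\{\delta-1<s<t<-\delta\}$, and

$$\Omega_\delta=\{t>-\delta,\ \delta-1<s<-\delta\}\cup\{t>\delta,\ |s|<\delta\}.$$

A point of $\Omega_{\delta_0}$ that is congruent modulo $\mathbb Z^2$ to a point of $(-\delta_0,\delta_0)^2$ has $t-s\ge1-2\delta_0$. Summing the geometric weights gives

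$$\|g\|_{\Omega_{\delta_0}}\lesssim\varepsilon E(\delta_0).\tag{19}$$

*A comparison.* Suppose that $k$ solves (3) with $r=1$. A nonzero element of $\mathcal M_1$ has no reset, so we may write $k=f(t)w(s)$ with $\mathbb F$-valued factors. Let $k'$ be the periodic kernel that equals $k_*$ on $D_\delta$, zero on $\Omega_\delta$, and $k$ on the remaining triangle.

The kernel $k'$ lies in the closure of $\mathcal M_1$. Indeed, it consists of product kernels on the triangles over $(\delta-1,-\delta)$, $(-\delta,0)$ and $(0,\delta)$. Approximate it using continuous factors with compact support in these intervals. Use these factors as input and output maps, with a scalar state coefficient that vanishes on their supports and is very negative in the three gaps.

Let $\mathcal S_\delta\subset L^2(\Omega_\delta)$ consist of the kernels whose rows on $(\delta-1,-\delta)$ are multiples of $w$ and whose columns on $(\delta,\infty)$ are multiples of $f$. Let $\kappa(\delta)$ be the norm of the orthogonal projection of $g$ onto $\mathcal S_\delta$. Since $k|_{\Omega_\delta}\in\mathcal S_\delta$, the inequality $\|g-k\|\le\|g-k'\|$ implies

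$$\|g-k\|_{D_\delta}^2+\big(\|k\|_{\Omega_\delta}-\kappa(\delta)\big)^2\le\kappa(\delta)^2+\|g-k_*\|^2_{D_\delta}.\tag{20}$$

*Induction on scales.* We claim that $\kappa(\delta)\le\sqrt\varepsilon\,E(\delta)$ for all $\delta=q^j\delta_0$, $j\ge0$. The case $j=0$ follows from (19). Assume the claim at $\delta$. By (18) and (20),

$$\|k-k_*\|_{D_\delta}+\|k\|_{\Omega_\delta}\lesssim\sqrt\varepsilon\,E(\delta).\tag{21}$$

By (17), $\|k\|_{D^\pm}\ge E(\delta)/4$. The product form of $k$ then gives

$$\frac{\|w\|_{(\delta-1,-\delta)}}{\|w\|_{(-\delta,-q\delta)}}\le\frac{\|k\|_{\Omega_\delta}}{\|k\|_{D^-}}\lesssim\sqrt\varepsilon,\qquad\frac{\|f\|_{(\delta,\infty)}}{\|f\|_{(q\delta,\delta)}}\le\frac{\|k\|_{\Omega_\delta}}{\|k\|_{D^+}}\lesssim\sqrt\varepsilon .\tag{22}$$

Let $z\in\mathcal S_{q\delta}$ have norm one. We estimate $|\langle g,z\rangle|$ on four sets that partition $\Omega_{q\delta}$.

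1. On $\Omega_{q\delta}\cap D_\delta=\Sigma$, we have $\|g\|_\Sigma\lesssim\varepsilon E(\delta)$ by (17) and (18).
2. The restriction of $z$ to $\Omega_{q\delta}\cap\Omega_\delta$, extended by zero, lies in $\mathcal S_\delta$. Its norm is $\lesssim\sqrt\varepsilon$ by (22). This set contributes $\lesssim\sqrt\varepsilon\,\kappa(\delta)$.
3. On $\{-q\delta<t<\delta,\ q\delta-1<s<\delta-1\}$, we have $|g(t,s)|\le2\varepsilon|\psi(t,s+1)|$. This set contributes $\lesssim\varepsilon E(\delta)$ by (18).
4. On $\{t>\delta,\ q\delta-1<s<\delta-1\}$, we have $g(t,s)=\varepsilon g(t,s+1)$. Shifting this part of $z$ by $1$ in $s$ gives an element of $\mathcal S_\delta$. This set contributes at most $\varepsilon\kappa(\delta)$.

Hence $\kappa(q\delta)\lesssim\varepsilon E(\delta)=2\varepsilon E(q\delta)$. For small $\varepsilon$ this proves the claim at $q\delta$.

So (21) holds along a sequence $\delta\to0$. It follows that $f(t)w(s)=0$ for almost all $t>0$ and $-1<s<0$. By periodicity, the input map or the output map of $k$ vanishes identically. Then $k=0$, which contradicts $\|k\|_{D^\pm}\ge E(\delta)/4$. ∎

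## 6. Conclusions

The $\mathcal H_2$ model reduction problem for continuous-time LTP systems is well posed for generic systems in the uniform topology. Its solutions are then periodic projections that satisfy Hermite interpolation conditions at the mirrored Floquet exponents, as in the LTI theory. For analytic systems in $\mathcal U_r$, the optimal input and output maps are analytic, so their Fourier coefficients decay exponentially. Smoothness alone does not guarantee existence, as Theorem 5.2 shows at order one.

Two questions remain open. We have not shown that the exceptional systems have measure zero when the number of harmonics is fixed. Also, equations (11)–(13) suggest a periodic version of the Iterative Rational Krylov Algorithm that needs no Floquet transformation of the full model, and we have not analyzed its convergence.
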